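# The Price of Margin-Based Learning against Smoothed Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block and Simchowitz showed that halfspaces can be learned against a realizable $\sigma$-smooth adversary with regret logarithmic in $T/\sigma$, by predicting with the center of the John ellipsoid of the version space. We ask whether a standard linear classifier can replace this center, and show that none of the usual estimators can. We consider all learners that prefer smaller weights and larger margins. They include support vector machines, logistic regression with ridge or lasso penalties, and penalized non-convex margin losses, with arbitrary data-dependent tuning. For $\sigma\le1/8$ and every fixed dimension $d\ge2$, the minimax regret of this class is $\min\{T,(T/\sigma)^{1/3}\}$ up to logarithmic factors. The lower bound uses one oblivious, noiseless adversary and the uniform base measure. The upper bound is attained by an exponential loss, and its proof combines a volumetric potential with a duality between caps of a convex body and of its polar. The maximum-margin classifier does worse: its regret is of order $\sqrt T$, up to logarithms, for every fixed $\sigma<1$.

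## 1 Introduction

With independent, identically distributed and separable data, there is little reason to look beyond the support vector machine. It has optimal sample complexity [BHMZ20], and a leave-one-out argument shows that it makes $O(d\log T)$ expected mistakes when refitted on a stream of $T$ examples in $\mathbb R^d$. With adversarial data, every learner can be forced to make $\Omega(T)$ mistakes.

Smoothed online learning lies between these cases. The law of each context may change from round to round, but its density with respect to a base measure is at most $1/\sigma$. For the uniform base measure, Block and Simchowitz [BS22] obtain logarithmic regret with a cutting-plane method. They show that a deliberately bad consistent rule can make $\Omega(1/\sigma)$ mistakes. They also observe that the maximum-margin classifier does not shrink the version space quickly enough for their analysis. This leaves open whether that classifier actually fails, and whether some other loss or penalty would succeed.

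**Contributions.** We settle both questions. Call a learner *margin-based* if it never selects a vector when another has no larger weights and a strictly better empirical distribution of margins (Definition 2).

- Every margin-based learner has regret $\widetilde\Omega(\min\{T/d,(T/(\sigma d))^{1/3}\})$ when $\sigma\le1/8$ (Theorem 8).
- An exponential-loss minimizer has regret $\widetilde O_d((T/\sigma)^{1/3})$ against every realizable smooth adversary (Theorem 9). The exponent $1/3$ is therefore exact in every fixed dimension.
- The maximum-margin classifier has exponent $1/2$ for every fixed $\sigma<1$ (Theorem 6). This is the worst exponent that a consistent linear classifier can have (Proposition 7).

**Smoothed Online Learning.** The model was introduced in [RST11] and developed in [HRS21, BDGR22]. The closest work is that of Block, Rakhlin and Shetty [BRS24]. They bound the error of empirical risk minimization on VC classes by $\widetilde O(\sigma^{-1}\sqrt{dT})$ and construct an instance on which it is $\Omega(\sqrt{dT})$. Blanchard [Bla24] proves a lower bound of order $\min\{T,\sqrt{dT(1-\sigma)/\sigma}\}$ for all learners when the base measure is unknown. Our bounds concern halfspaces under the known uniform measure, where logarithmic regret is attainable. They allow the learner to choose its loss, its penalty and its tie-breaking rule.

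**Surrogate Losses.** Lower bounds for surrogate minimization are known when labels are noisy [BLSS12, DLS14, ABHU15]. There are also lower bounds on the logistic regret of proper learners [HKL14]. Here the labels are noiseless, the criterion is the number of mistakes, and the surrogate need not be convex.

**Convex Geometry.** Our upper bound borrows two ideas. Its potential is an exponential analogue of Vaidya's volumetric barrier [Vai96]. The principle that a cap and its polar counterpart cannot both have small volume comes from polytope approximation; see Arya, Arya, da Fonseca and Mount [AAFM20]. We prove the versions that we need.

Section 2 defines the model and Section 3 gives two tools. Section 4 treats the maximum-margin classifier and Section 5 treats the whole class. Complete proofs are in the appendices.

## 2 Preliminaries

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. Throughout, $\mu$ is either the uniform measure on $B$, with $d\ge2$, or the uniform measure on $S^{d-1}$, with $d\ge3$. The second case covers learners that normalize their contexts.

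**Definition 1.** An adversary is *$\sigma$-smooth* if, given the past, each context $x_t$ has density at most $1/\sigma$ with respect to $\mu$. It is *realizable* if some unit vector $w^\star$ satisfies $y_t=\operatorname{sign}\langle w^\star,x_t\rangle$ for all $t$, where $\operatorname{sign}0=1$.

Before round $t$ the learner selects $w_t\in\mathbb R^d$, possibly at random. It then predicts $\operatorname{sign}\langle w_t,x_t\rangle$. The regret $\mathrm{Reg}_T$ is its number of mistakes. Write $z_t=y_tx_t$, so that the version space is
$$V_t=\{w\in B:\langle w,z_s\rangle\ge0\text{ for all }s<t\}.$$
The *margins* of $w$ at time $t$ are the numbers $\langle w,z_s\rangle$ for $s<t$.

**Definition 2.** At time $t\ge2$, a vector $w'$ *dominates* $w$ if

1. $|w'_i|\le|w_i|$ for every coordinate $i$, and
2. for every $k<t$, the $k$-th smallest margin of $w'$ is strictly larger than the $k$-th smallest margin of $w$.

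A learner is *margin-based* if it never selects a dominated vector.

**Lemma 3.** Let $\Psi$ be a symmetric, coordinatewise nonincreasing function of the margins. The following vectors are undominated.

(a) Any nonzero minimizer of $\Psi+R$ with finite value, where $R(w)$ is a nondecreasing function of $|w_1|,\dots,|w_d|$ that increases strictly along rays.

(b) Any minimizer of $\Psi$ over an $\ell_p$ ball, provided that $\Psi$ strictly decreases when all margins strictly increase.

*Proof.* Suppose that $w'$ dominates $w$. In (b), $w'$ is feasible and strictly better. In (a), the sorted margins of $(1-\kappa)w'$ still exceed those of $w$ for small $\kappa>0$, and $R((1-\kappa)w')\le R((1-\kappa)w)<R(w)$. ∎

The class thus contains the hinge, logistic, exponential and ramp losses with ridge, lasso or elastic-net penalties, as well as margin maximization in any $\ell_p$ norm. The loss and penalty may be chosen afresh in each round, after inspecting the data. The definition does not cover order-dependent rules such as the Perceptron, or rules that first apply a data-dependent change of basis.

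**Remark (The benchmark).** For a fixed $w^\star$, the John ellipsoid learner makes $O(d\log(dT/(\sigma\delta)))$ mistakes with probability $1-\delta$. Indeed, with that probability every margin of $w^\star$ exceeds $c\sigma\delta/(T\sqrt d)$, so $V_t$ always contains a ball of comparable radius. Each cut through the center of the John ellipsoid reduces its volume by a constant factor [TKE88]. A sharper dependence on $d$ is stated in [BS22], and we do not use it.

**Notation.** Constants $c,C>0$ are absolute and $c_d,C_d$ depend only on $d$. They may change from line to line. We write $\operatorname{vol}$ for Lebesgue measure and $K^\circ=\{q:\langle q,w\rangle\le1\ \forall w\in K\}$ for the polar of $K$.

## 3 Two Technical Tools

### 3.1 Staged Adversaries

Both lower bounds follow the same schedule. Fix an integer $1\le M\le T/2$ and put
$$n=\lfloor T/(2M)\rfloor,\qquad p=1/(4n).$$
The first $nM\ge T/4$ rounds are *preparatory*. They are followed by $M$ *stages* of $n$ rounds each.

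The adversary draws independent vectors $z_t$ from mixtures supported on $\{z:\langle w^\star,z\rangle>0\}$. In each round of a stage, a component called the *cut* of that stage has weight $p$. Any weight that we do not assign, in any round, goes to a component called the *filler*. Finally, the adversary draws independent uniform signs $y_t$ and presents $x_t=y_tz_t$.

**Lemma 4.** If each $z_t$ has density at most $2/\sigma$ with respect to $\mu$, this adversary is oblivious, realizable and $\sigma$-smooth.

Suppose also that each round $t$ of each stage has an event $G_t$, determined by earlier draws, with $\mathbb P(G_t)\ge4/5$. Suppose that whenever $G_t$ holds and the current stage has produced no cut, the learner errs with conditional probability at least $c_0p$. Then $\mathbb E\,\mathrm{Reg}_T\ge c_0M/8$.

*Proof.* The laws of $z_t$ and $-z_t$ live on disjoint sets, so the random sign halves the density. The current stage has already produced a cut with probability at most $np=1/4$. Each of the $nM$ stage rounds therefore contributes at least $c_0p/2$ expected mistakes. ∎

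### 3.2 Counting Deep Cuts

The upper bound needs to control how often a convex body can be cut to depth $\eta$. Counting the volume removed gives a bound of order $\operatorname{vol}(K)/\eta^d$. Polarity gives its square root.

**Lemma 5.** Let $K\supset\eta B$ be a convex body. Let $w_1,\dots,w_m\in K$ and $a_1,\dots,a_m\in B$ satisfy
$$\langle a_i,w_i\rangle\le-2\eta,\qquad \langle a_i,w_k\rangle\ge0\quad(k>i).$$
Then $m\le C_d\sqrt{\operatorname{vol}(K)/\eta^d}$.

*Proof Sketch.* Each cut removes volume from the body and adds volume to its polar. The product of the two changes is at least $c_d$, and Cauchy–Schwarz concludes. See Appendix B.

## 4 Warmup with the Maximum-Margin Classifier

The maximum-margin learner selects $w_t\in\arg\max_{w\in B}\min_{s<t}\langle w,z_s\rangle$. For contexts on the sphere, this is the Chebyshev center discussed in [BS22].

**Theorem 6.** For every $\sigma\in(0,1)$ and $T\ge Cd$, there is an oblivious, realizable, $\sigma$-smooth adversary against which the maximum-margin learner has
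$$\mathbb E\,\mathrm{Reg}_T\ge c\min\left\{T,\ \frac1d\sqrt{\frac{(1-\sigma)T}{\sigma}}\right\}-1.$$

*Proof Sketch.* About $d$ preparatory points confine the version space to a needle of width about $1/M$ that widens slightly toward one end. The learner stays at the wide end, and each cut moves it by only about $1/M$. A preparatory point must be nearly orthogonal to two directions, so it takes about $\sigma M^2$ rounds to produce. Each of the $M$ cuts takes about $\sigma M$ rounds. See Appendix C.1.

**Upper Bound.** No consistent learner does substantially worse. The next statement is an instance of the change-of-measure argument of [XFBJK22], which was used for smoothed learning in [BRS24, VBRS26]. We claim no novelty for it and give a proof in Appendix C.2.

**Proposition 7.** Suppose that the labels are given by a fixed $w^\star$ and each $w_t$ is a unit vector in $V_t$. Against any $\sigma$-smooth adversary, $\mathbb E\,\mathrm{Reg}_T\le C\sqrt{(dT/\sigma)\log(edT/\sigma)}$.

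## 5 Beyond the Maximum Margin

### 5.1 A Lower Bound for All Margin-Based Learners

A soft margin can ignore the few points that form the needle. The next adversary works against all losses at once.

**Theorem 8.** For every $\sigma\le1/8$ and $T\ge1$, there is an oblivious, realizable, $\sigma$-smooth adversary against which every margin-based learner has
$$\mathbb E\,\mathrm{Reg}_T\ge c\min\left\{\frac{T}{d\log^2(eT)},\ \left(\frac{T}{\sigma d\log(eT)}\right)^{1/3}\right\}-1.$$

*Proof Sketch.* Move a candidate vector a distance $\varepsilon\approx1/M$ toward the earlier cuts. Their margins fall, but only one stage of cuts can fall past any given level. The adversary plants *ballast* points whose margins rise under the same move. It plants about $M$ of them at each dyadic scale, enough that at every level at least as many margins rise as fall. Each candidate is then dominated or likely to err during the stage. The smallest scale has measure about $M^{-2}$, so the ballast takes about $\sigma M^3$ rounds to produce. See Appendix D.1.

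**Remark (High dimension).** Take $\sigma=2^{-d}$ and $T\le2^{d/2}$, with $d\ge3$. Every margin-based learner then makes at least $cT/d^3-1$ expected mistakes, while the John ellipsoid learner makes $O(d^2)$.

### 5.2 A Matching Learner

For $\gamma>0$, define
$$F_t^\gamma(w)=\sum_{s<t}e^{-\langle w,z_s\rangle/\gamma},\qquad \Phi_t(\gamma)=\min_{w\in V_t}F_t^\gamma(w).$$
The value $\Phi_t(\gamma)$ is nondecreasing in both $t$ and $\gamma$. The minimum is attained at a unit vector, because $V_t$ contains one and $F_t^\gamma$ is nonincreasing along rays in $V_t$.

> **Algorithm 1: Exponential loss with a loss budget $N$.**
>
> Let $J=\lceil\log_2(T/\sigma)\rceil$ and $\Gamma=\{1,2^{-1},\dots,2^{-J}\}$. In round $t$:
>
> 1. Let $\gamma_t$ be the largest $\gamma\in\Gamma$ with $\Phi_t(\gamma)\le N$, or $2^{-J}$ if there is none.
> 2. Predict with a unit vector $w_t$ that minimizes $F_t^{\gamma_t}$ over $V_t$.

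Each minimization is a convex program. The learner is margin-based, since a vector dominating $w_t$ would lie in $V_t$ and have smaller loss.

**Theorem 9.** Let $\delta\in(0,1)$ and $\Lambda=\log(eT/(\sigma\delta))$. Run Algorithm 1 with $N=C_d(T/\sigma)^{1/3}\Lambda$, where $C_d$ is sufficiently large. Against any adaptive, realizable, $\sigma$-smooth adversary, with probability at least $1-\delta$,
$$\mathrm{Reg}_T\le C_d'\,(T/\sigma)^{1/3}\Lambda^2.$$

*Proof Sketch.* Consider a period during which $\gamma_t=\gamma$. At most $O(N)$ mistakes raise the optimal loss by a constant. Every other mistake makes a deep cut in a level set of a convex log-determinant potential. Lemma 5 bounds the number of these by $\widetilde O_d(\operatorname{vol}(Q)^{-1/2})$, where $Q$ is the set of contexts on which the whole version space has absolute margin at most $\gamma$. The learner reaches scale $\gamma$ only after about $N$ contexts have fallen near $Q$. Smoothness then forces $\operatorname{vol}(Q)\gtrsim\sigma N/T$. The total is about $N+\sqrt{T/(\sigma N)}$. See Appendix D.2.

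Taking $\delta=1/(2T)$ and also using the trivial bound $\mathrm{Reg}_T\le T$ gives the rate.

**Corollary 10.** For fixed $d$ and $\sigma\le1/8$, the minimax expected regret of margin-based learners against realizable $\sigma$-smooth adversaries is $\min\{T,(T/\sigma)^{1/3}\}$, up to factors polylogarithmic in $T$.

We have not determined the optimal dependence on $d$, or the minimax rate of the whole class for $1/8<\sigma<1$.

## A Preliminaries

### A.1 Probability

Write $z=d^{-1/2}(g,h)$ with $g\in\mathbb R^2$ and $h\in\mathbb R^{d-2}$. Under $\mu$, the vector $g$ has density
$$\frac1{2\pi}\Big(1-\frac{\|g\|^2}{d}\Big)^{(d-2)/2}\ \text{(ball)},\qquad \frac{d-2}{2\pi d}\Big(1-\frac{\|g\|^2}{d}\Big)^{(d-4)/2}\ \text{(sphere)}.$$
This density is rotation invariant and is at least $c$ on the unit disc. The coordinate $g_1$ has density at most $C$. Moreover $h=\sqrt{d-\|g\|^2}\,\xi$, where $\xi$ is independent of $g$ and uniform on the unit ball or sphere of $\mathbb R^{d-2}$. When $d=2$, all terms involving $h$ are zero.

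For $d\ge3$ we have $\mathbb E\xi_1^2\ge1/d$ and $\mathbb E\xi_1^4\le3(\mathbb E\xi_1^2)^2$. The Paley–Zygmund inequality and symmetry give, for $\|g\|\le1$ and every $u\in\mathbb R^{d-2}$,
$$\mathbb P\big(\langle u,h\rangle\le-\|u\|/2\ \big|\ g\big)\ge1/24.\tag{A.1}$$

We specify each mixture component by a law for $g$, and always draw $h$ from its conditional law under $\mu$. If $g$ is supported in the unit disc with Lebesgue density at most $D$, the component has density at most $CD$ with respect to $\mu$.

**Lemma 11.** Draw $k\ge d$ independent points from a law $P$ on $\mathbb R^d$. With probability at least $9/10$, every intersection $A$ of two affine halfspaces with $kP(A)\ge Cd\log(ek/d)$ contains at least $kP(A)/2$ of the points.

*Proof.* Let $P_k$ be the empirical law and $S$ the growth function of the class. The relative Vapnik–Chervonenkis inequality [AS93] states that
$$\mathbb P\Big(\exists A:\ P(A)-P_k(A)>\beta\sqrt{P(A)}\Big)\le4S(2k)e^{-k\beta^2/4}.$$
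Sauer's lemma gives $S(2k)\le(2ek/(d+1))^{2(d+1)}$. Take $\beta^2=Cd\log(ek/d)/(4k)$. ∎

### A.2 Convex Geometry

We use three classical facts [Sch14].

- **John.** A symmetric convex body $D$ satisfies $AB\subset D\subset\sqrt d\,AB$ for some invertible matrix $A$. In particular, $c_d\le\operatorname{vol}(D)\operatorname{vol}(D^\circ)\le C_d$.
- **Rogers–Shephard.** A convex body $U$ satisfies $\operatorname{vol}(U-U)\le4^d\operatorname{vol}(U)$.
- **Minkowski.** If an affine function is nonnegative on a compact convex subset of $\mathbb R^d$, its maximum there is at most $d+1$ times its value at the centroid. The centroid is taken within the affine hull.

## B Proof of Lemma 5

Let $K_i=\{w\in K:\langle a_l,w\rangle\ge-\eta\text{ for all }l<i\}$. These bodies decrease and contain $\eta B$, and $w_i\in K_i$. Their polars increase and lie in $\eta^{-1}B$.

Fix $i$ and put $v=-a_i/\eta$, so that $\langle v,w_i\rangle\ge2$. Consider the cap $U=\{w\in K_i:\langle v,w\rangle\ge1\}$, which is a convex body, and let $D=U-U$. Both $w_i$ and $w_i/2$ lie in $U$, so $w_i/2\in D$. We claim that
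$$\tfrac34v+\tfrac1{12}D^\circ\subset K_{i+1}^\circ\setminus K_i^\circ.\tag{B.1}$$

Let $q=\frac34v+b$ with $b\in\frac1{12}D^\circ$. Then $|\langle b,w_i\rangle|\le1/6$. Hence $\langle q,w_i\rangle\ge\frac32-\frac16>1$, and $q\notin K_i^\circ$.

Next take $w\in K_{i+1}$ and put $r=\langle v,w\rangle\le1$. The number
$$\beta=\frac{\langle v,w_i\rangle-r}{\langle v,w_i\rangle-1}$$
lies in $[1,2-r]$. The point $w_i+(w-w_i)/\beta$ lies in $K_i$ and has inner product $1$ with $v$, so it lies in $U$. Thus $w-w_i\in\beta D$, and
$$\langle q,w\rangle\le\frac{3r}4+\frac16+\frac{2-r}{12}=\frac{2r+1}{3}\le1.$$
This proves (B.1).

By (B.1) and Appendix A.2,
$$\operatorname{vol}(K_i\setminus K_{i+1})\operatorname{vol}(K_{i+1}^\circ\setminus K_i^\circ)\ge48^{-d}\operatorname{vol}(D)\operatorname{vol}(D^\circ)\ge c_d.$$
Take square roots, sum over $i$ and apply Cauchy–Schwarz. This gives $m\sqrt{c_d}\le\sqrt{\operatorname{vol}(K)\operatorname{vol}(\eta^{-1}B)}$. ∎

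## C Proofs from Section 4

### C.1 Proof of Theorem 6

Let $L=c_1(1-\sigma)$ for a small absolute constant $c_1$. Let $M=\lfloor c\min\{T,d^{-1}\sqrt{TL/\sigma}\}\rfloor$, where we may assume $M\ge1$. Put
$$\varepsilon=\frac{L}{100M},\qquad \gamma=\frac{\varepsilon}{\sqrt d},\qquad \tau_j=100j\varepsilon\le L,\qquad w^\star\propto(1,2L,0,\dots,0).$$
The components are as follows.

- **Filler:** $\mu$ conditioned on $g_1\ge L+16L|g_2|$.
- **Needle:** $g$ is uniform on $[\gamma,2\gamma]\times[-\gamma/(4L),-\gamma/(8L)]$. It has weight $q=C_1d/(nM)$ in each preparatory round, and $q\le1$ because $T\ge Cd$.
- **Cut $j$:** $g$ is uniform on $\{1/4\le g_2\le1/2,\ 0\le g_1+\tau_jg_2\le\varepsilon\}$.

All components have positive margin under $w^\star$. The needle and the cuts lie in the unit disc and are disjoint from the filler.

**Smoothness.** A point with $0\le g_1<L+16L|g_2|$ satisfies $|g_1|\le2L$ or $|g_1|\le32L|g_2|$. The filler region therefore has measure at least $1/2-CL\ge\sigma/2$, so the filler has density at most $2/\sigma$. The weighted densities of the needle and of a cut are at most
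$$\frac{CqL}{\gamma^2}\le\frac{Cd^2M^2}{TL}\qquad\text{and}\qquad\frac{Cp}{\varepsilon}\le\frac{CM^2}{TL}.$$
Both are at most $2/\sigma$ by the choice of $M$.

**The good event.** Let $G$ be the event that, for every $u\in\mathbb R^{d-2}$, some needle point satisfies $\langle u,h\rangle\le-\|u\|/2$. For large $C_1$, at least $C_1d/2$ needle points are drawn with probability at least $9/10$. Conditioning on their number and using Lemma 11 with (A.1) gives $\mathbb P(G)\ge4/5$.

**Mistakes.** Assume that $G$ holds and that the current stage $j$ has produced no cut. Let $w$ be the learner's vector. The data are strictly separable, so all margins of $w$ are positive.

Suppose first that the first coordinate of $w$ is nonpositive. The filler is symmetric under $(g_2,h)\mapsto(-g_2,-h)$, so $w$ errs on it with probability at least $1/2$.

Otherwise, rescale so that $w=(1,\theta,u)$, and write $m(z)=g_1+\theta g_2+\langle u,h\rangle$. If $\theta\le\tau_j-5\varepsilon$, then $g_1+\theta g_2<0$ on cut $j$. By the symmetry of $h$, the learner errs on this cut with probability at least $1/2$.

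It remains to exclude $\theta>\tau_j-5\varepsilon$. In that case $\theta>0$, and the needle point supplied by $G$ satisfies
$$0<m(z)\le2\gamma-\frac{\theta\gamma}{8L}-\frac{\|u\|}2.$$
Hence $\theta<16L$ and $\|u\|<4\gamma$, and the minimum of $m$ on the data is at most $2\varepsilon$. Also $|\langle u,h\rangle|\le4\varepsilon$ for every point. So fillers have $m\ge L-4\varepsilon>2\varepsilon$, and earlier cuts have $m\ge95\varepsilon/4-4\varepsilon>2\varepsilon$.

The minimum is therefore attained only at needle points, where $g_2<0$. Decreasing $\theta$ slightly raises the minimum margin and lowers $\|w\|$. This contradicts optimality. Lemma 4 now applies with $c_0=1/2$. ∎

### C.2 Proof of Proposition 7

Let $p_t$ denote both the conditional law of $x_t$ and its density. Let $E_t$ be the set of contexts on which $w_t$ errs. Take an $\varepsilon$-net $\mathcal N$ of $S^{d-1}$ of size at most $(3/\varepsilon)^d$, with $\varepsilon=\sigma/(T\sqrt d)$. For $v\in\mathcal N$, put
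$$A_v=\{x:\operatorname{sign}(\langle w^\star,x\rangle)\langle v,x\rangle<-\varepsilon\}.$$
The process $\mathbf 1\{x_1,\dots,x_t\notin A_v\}\exp(\sum_{s\le t}p_s(A_v))$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-1/T$ none of these processes ever exceeds $T|\mathcal N|$. We work on this event.

If $\|v-w_t\|\le\varepsilon$, then $A_v$ contains no earlier context, and $E_t\subset A_v\cup\{|\langle v,x\rangle|\le\varepsilon\}$. The slab has measure at most $C\sigma/T$. Writing $P_t=\sum_{s<t}p_s$, we obtain $\int_{E_t}P_t\,d\mu\le D:=Cd\log(edT/\sigma)$.

For any $\beta>0$, we have $\sum_tp_t\mathbf 1\{P_t\le\beta\}\le\beta+1/\sigma$ pointwise. Markov's inequality gives $\mu(E_t\cap\{P_t>\beta\})\le D/\beta$. Therefore
$$\sum_tp_t(E_t)\le\beta+\frac1\sigma+\frac{TD}{\sigma\beta}.$$
Choose $\beta=\sqrt{TD/\sigma}$ and take expectations. If $1/\sigma\le T$, the middle term is at most $\sqrt{T/\sigma}$. If $1/\sigma>T$, the proposition is trivial. ∎

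## D Proofs from Section 5

### D.1 Proof of Theorem 8

Put $\lambda=\log(eT)$ and
$$M=\Big\lfloor c\min\big\{T/(d\lambda^2),\ (T/(\sigma d\lambda))^{1/3}\big\}\Big\rfloor,$$
where we may assume $M\ge1$. Write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$, and set
$$\varepsilon=\frac1{1000M},\qquad\tau_j=500j\varepsilon\le\frac12,\qquad w^\star=(\mathbf e(\pi/4),0).$$
The components are as follows.

- **Filler:** $\mu$ conditioned on $\arg g\in(-\pi/4,0)$.
- **Ballast:** $g=r\,\mathbf e(\alpha)$, where $\alpha$ is uniform on $[-\pi/9,-\pi/18]$ and $\log r$ is independently uniform on $[\log\varepsilon,0]$. It has weight $q=C_1d\lambda\log(1/\varepsilon)/n$ in each preparatory round.
- **Probe:** the filler conditioned on $\|g\|\le\varepsilon/(4\sqrt d)$. It has weight $p$ in each stage round.
- **Cut $j$:** $g$ is uniform on the disc of radius $\varepsilon$ about $\frac1{10}\mathbf e(\tau_j+\pi/2)$.

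We choose $C_1$ large and then $c$ small. Since $\log(1/\varepsilon)\le8\lambda$ and $n\ge T/(4M)$, we have $q\le1$. All components have positive margin under $w^\star$. Cuts have $0<g_2\le1$, and all other points have $g_2<0$.

The filler has density $8$ with respect to $\mu$. The ballast has density at most $C/(\varepsilon^2\log(1/\varepsilon))$, and probes and cuts have density at most $Cd/\varepsilon^2$. Each mixture therefore has density at most
$$8+Cd\lambda M^3/T\le2/\sigma.$$

Consider vectors of the form
$$w=(\mathbf e(\theta),u),\qquad\|u\|\le\varepsilon/\sqrt d.\tag{D.1}$$
For these, $|\langle u,h\rangle|\le\varepsilon$ at every point. Let $w'$ be $w$ with its second coordinate reduced by $\varepsilon$. Define the rescaled margins
$$m(z)=\sqrt d\,\langle w,z\rangle,\qquad m'(z)=\sqrt d\,\langle w',z\rangle=m(z)-\varepsilon g_2.$$

**Lemma 12.** With probability at least $9/10$, the following holds for all $w$ as in (D.1) with $\theta\in[0,\pi/3]$ and all $b\in[4\varepsilon,1/8]$. At least $3\lambda$ preparatory points satisfy $m(z)<b<m'(z)$.

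*Proof.* Fix $w$ and $b$. Draw a ballast point and condition on $\alpha$ and $\xi$. As a function of $r\in[0,1]$, its margin is
$$m(r)=r\cos(\theta-\alpha)+\sqrt{d-r^2}\,\langle u,\xi\rangle.$$
Both $\cos(\theta-\alpha)$ and $|\sin\alpha|$ exceed $1/6$. The second term and its derivative are at most $\varepsilon$ in absolute value. So $m(r)$ is increasing with slope at most $2$, and $m(r_0)=b$ for some $r_0\in[3\varepsilon,1]$.

For $r\in[(1-\varepsilon/24)r_0,r_0)$,
$$0<b-m\le\varepsilon r_0/12<\varepsilon r/6\le m'-m.$$
This interval has probability at least $\varepsilon/(24\log(1/\varepsilon))$. The set $\{m<b<m'\}$ thus contains at least $C_1d\lambda/24000$ preparatory points in expectation. It is an intersection of two halfspaces, so Lemma 11 with $k=nM$ concludes. ∎

A stage produces more than $3\lambda$ cuts with probability at most $(np)^{3\lambda}=4^{-3\lambda}$. Let $G_t$ be the event that the conclusion of Lemma 12 holds and that no completed stage has produced more than $3\lambda$ cuts. A union bound gives $\mathbb P(G_t)\ge4/5$. By Lemma 4, the next statement completes the proof of the theorem.

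**Lemma 13.** Suppose that $t$ is in stage $j$, that $G_t$ holds, and that stage $j$ has produced no cut. Then every $w\in\mathbb R^d$ is dominated or errs in round $t$ with probability at least $cp$.

*Proof.* The zero vector errs with probability $1/2$. Let $w=(v,u)\ne0$ with $v\in\mathbb R^2$.

Suppose that $\|u\|\ge\varepsilon\|v\|/\sqrt d$. By (A.1), with probability at least $1/24$ a probe satisfies
$$\langle v,g\rangle+\langle u,h\rangle\le\|u\|/4-\|u\|/2<0,$$
so $w$ errs with probability at least $p/24$.

Both alternatives in the lemma are invariant under positive scaling. We may therefore assume (D.1) with $\theta\in[-2\pi/3,4\pi/3)$. Every point of cut $i$ then satisfies
$$\big|m(z)-\tfrac1{10}\sin(\theta-\tau_i)\big|\le2\varepsilon.\tag{D.2}$$

*Case 1: $\theta\ge\pi/3$.* The angles $\alpha\in(-\pi/4,0)$ with $\theta-\alpha\in[13\pi/24,35\pi/24]$ form an interval of length at least $\pi/24$. A filler with such an angle and with $\|g\|\in[1/2,1]$ has $m\le-1/16+\varepsilon<0$. So $w$ errs with probability at least $c$.

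*Case 2: $\theta\le\tau_j-100\varepsilon$.* Here $\tau_j-\theta\in[100\varepsilon,2\pi/3+1/2]$, so $\sin(\tau_j-\theta)\ge50\varepsilon$. By (D.2), $w$ errs on every point of cut $j$.

*Case 3: $\tau_j-100\varepsilon<\theta<\pi/3$.* We show that $w'$ dominates $w$. Since $\theta\ge400\varepsilon$, we have $\sin\theta\ge\varepsilon$, so no coordinate grows in absolute value.

For the margins, it suffices to show that for every real $b$,
$$\#\{s<t:m'(z_s)\le b\}\le\#\{s<t:m(z_s)<b\}.\tag{D.3}$$
Indeed, let $b$ be the $k$-th smallest value of $m$. Then (D.3) says that fewer than $k$ values of $m'$ are at most $b$.

Cuts have $m'<m$, and all other points have $m'>m$. The right side of (D.3) minus the left side therefore equals
$$\#\{\text{non-cuts with }m<b<m'\}-\#\{\text{cuts with }m'\le b\le m\}.\tag{D.4}$$
We may assume that the second count is nonzero.

Every observed cut comes from a stage $i<j$, for which $\theta-\tau_i\in[400\varepsilon,\pi/3]$. By (D.2), such a cut has $4\varepsilon\le m'\le m\le1/8$. Hence $b\in[4\varepsilon,1/8]$, and Lemma 12 shows that the first count is at least $3\lambda$.

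A cut counted in (D.4) has $|\frac1{10}\sin(\theta-\tau_i)-b|\le3\varepsilon$. For distinct $i<j$, the values $\frac1{10}\sin(\theta-\tau_i)$ differ by at least $25\varepsilon$. So all counted cuts come from one stage, and there are at most $3\lambda$ of them. This proves (D.3). ∎

### D.2 Proof of Theorem 9

For $\gamma\in\Gamma$, define the symmetric convex body
$$Q_{t,\gamma}=\{x\in B:|\langle w,x\rangle|\le\gamma\text{ for all }w\in V_t\}.$$
It satisfies $\gamma B\subset Q_{t,\gamma}\subset B$.

#### D.2.1 A deterministic bound at one scale

Fix $\gamma\in\Gamma$, and write $F_t=F_t^\gamma$ and $\Phi_t=\Phi_t(\gamma)$. Define
$$H_t(w)=\gamma^2I+\sum_{s<t}e^{-2\langle w,z_s\rangle/\gamma}z_sz_s^\top,\qquad\rho_t(w)=\log\det\big(H_t(w)/\gamma^2\big).$$
The function $\rho_t$ is nondecreasing in $t$. On $V_t$ it takes values in $[0,d\log(1+T/\gamma^2)]$. By the Cauchy–Binet formula,
$$e^{\rho_t(w)}=\sum_{S\subset[t-1],\ |S|\le d}\beta_S\exp\Big(-\frac2\gamma\sum_{s\in S}\langle w,z_s\rangle\Big),\qquad\beta_S\ge0.$$
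Hence $\rho_t$ is convex. Moreover, $-\frac\gamma{2d}\nabla\rho_t(w)$ is a nonnegative combination of $z_1,\dots,z_{t-1}$ with norm at most $1$.

**Lemma 14.** Let $w_t$ minimize $F_t$ over $V_t$. If $\langle w_t,z_t\rangle\le0$ and $\Phi_{t+1}-\Phi_t\le e^{-8}$, then $\rho_{t+1}(w_t)\ge\rho_t(w_t)+2$.

*Proof.* Let $w'$ minimize $F_{t+1}$ over $V_{t+1}\subset V_t$. Then
$$\Phi_{t+1}-\Phi_t=\big[F_t(w')-F_t(w_t)\big]+e^{-\langle w',z_t\rangle/\gamma},$$
and both terms are nonnegative. Put $u=(w'-w_t)/\gamma$. It follows that $\langle u,z_t\rangle\ge8$ and $F_t(w')-F_t(w_t)\le1$.

For $s<t$, let $\ell_s=e^{-\langle w_t,z_s\rangle/\gamma}\le1$, $r_s=\langle u,z_s\rangle$ and $v_s=\ell_s|r_s|$. First-order optimality of $w_t$ gives $\sum_s\ell_sr_s\le0$. The elementary inequality $e^{-r}-1+r\ge r^2/(2+|r|)$ then gives
$$1\ge\sum_{s<t}\ell_s(e^{-r_s}-1+r_s)\ge\sum_{s<t}\frac{v_s^2}{2\ell_s+v_s}\ge\sum_{s<t}\frac{v_s^2}{2+v_s}.$$
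So each $v_s\le2$, and therefore $\sum_sv_s^2\le4$. Thus
$$u^\top H_t(w_t)u=\|w'-w_t\|^2+\sum_{s<t}v_s^2\le8.$$
By Cauchy–Schwarz, $z_t^\top H_t(w_t)^{-1}z_t\ge64/8=8$. Since $H_{t+1}(w_t)\succeq H_t(w_t)+z_tz_t^\top$, the determinant grows by a factor of at least $9>e^2$. ∎

**Lemma 15.** Consider an interval of rounds, starting at $t_0$, throughout which $\gamma_t=\gamma$ and $\Phi_t\le N$. The number of mistakes in it is at most
$$e^8N+1+C_d\log(eT/\gamma)\operatorname{vol}(Q_{t_0,\gamma})^{-1/2}.$$

*Proof.* At most $e^8N+1$ rounds of the interval have $\Phi_{t+1}-\Phi_t>e^{-8}$. Group the remaining mistakes by the integer $j=\lceil\rho_t(w_t)\rceil$. There are at most $C_d\log(eT/\gamma)$ groups.

Fix a group and let $s<t$ belong to it. Lemma 14 and monotonicity give
$$\rho_{s+1}(w_s)\ge j+1,\qquad\rho_{s+1}(w_t)\le\rho_t(w_t)\le j.$$
Put
$$\eta=\frac{\gamma}{8d},\qquad b_s=-\frac\gamma{2d}\nabla\rho_{s+1}(w_s),\qquad\kappa_s=\langle b_s,w_s\rangle+4\eta.$$
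Convexity gives $\langle b_s,w_t-w_s\rangle\ge4\eta$, that is, $\langle b_s,w_t\rangle\ge\kappa_s$. Also $\langle b_s,w_t\rangle\ge0$, because $w_t\in V_{s+1}$ and $b_s$ is a nonnegative combination of $z_1,\dots,z_s$.

Define $a_s=\frac12(b_s-\max\{\kappa_s,0\}\,w_s)$. The iterates are unit vectors, so
$$\langle a_s,w_s\rangle\le-2\eta,\qquad\langle a_s,w_t\rangle\ge0.$$
If $\kappa_s\le0$, then $2a_s=b_s$. Otherwise $2a_s$ is the projection of $b_s$ onto $w_s^\perp$, minus $4\eta w_s$. In either case $a_s\in B$.

The body $K=\gamma Q_{t_0,\gamma}^\circ$ contains both $V_{t_0}$ and $\gamma B$. By Lemma 5 and Appendix A.2, the group has at most
$$C_d\operatorname{vol}(Q_{t_0,\gamma}^\circ)^{1/2}\le C_d\operatorname{vol}(Q_{t_0,\gamma})^{-1/2}$$
members. ∎

#### D.2.2 The role of smoothness

**Lemma 16.** There is a constant $A_d$ such that, with probability at least $1-\delta$, for all $t\le T$ and $\gamma\in\Gamma$,
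$$\Phi_t(2\gamma)\le A_d\Big(\frac T\sigma\operatorname{vol}(Q_{t,\gamma})+\Lambda\Big).$$

*Proof.* Let $\mathcal A$ be a $(2^{-J-1}/\sqrt d)$-net, in operator norm, of the $d\times d$ matrices of norm at most $1$. We may take $\log|\mathcal A|\le C_d\Lambda$. For invertible $A'\in\mathcal A$, put
$$f_{A'}(x)=\exp\Big(-\frac{\|A'^{-1}x\|}{4(d+1)\sqrt d}\Big)\in[0,1].$$
For the ball, a change of variables gives $\int f_{A'}\,d\mu\le C_d|\det A'|$. The same bound holds for the sphere, because $f_{A'}$ decreases along rays.

The process $\exp\big(\sum_{s\le t}[f_{A'}(x_s)-(e-1)\mathbb E_{s-1}f_{A'}(x_s)]\big)$ is a supermartingale. By Markov's inequality, smoothness and a union bound, with probability at least $1-\delta$,
$$\sum_{s\le T}f_{A'}(x_s)\le C_d\Big(\frac T\sigma|\det A'|+\Lambda\Big)\qquad\text{for all invertible }A'\in\mathcal A.\tag{D.5}$$

Assume (D.5), and fix $t$ and $\gamma$. Let $Q=Q_{t,\gamma}$, and let $\|\cdot\|_Q$ be the norm with unit ball $Q$. Let $\bar w$ be the centroid of $V_t$. For $s<t$, the function $\langle\cdot,z_s\rangle$ is nonnegative on $V_t$. Minkowski's bound therefore gives
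$$\|x_s\|_Q=\max\Big\{\|z_s\|,\ \max_{w\in V_t}\frac{\langle w,z_s\rangle}\gamma\Big\}\le1+\frac{(d+1)\langle\bar w,z_s\rangle}{\gamma}.$$
Evaluating the loss at $\bar w$, we obtain
$$\Phi_t(2\gamma)\le2\sum_{s<t}\exp\Big(-\frac{\|x_s\|_Q}{2(d+1)}\Big).\tag{D.6}$$

Choose $A$ with $AB\subset Q\subset\sqrt d\,AB$. Then $\|A\|\le1$ and $\|A^{-1}\|\le2^J\sqrt d$. So $\mathcal A$ contains a matrix $A'=A(I+E)$ with $\|E\|\le1/2$. This matrix satisfies
$$\|A'^{-1}x\|\le2\sqrt d\,\|x\|_Q,\qquad|\det A'|\le C_d\operatorname{vol}(Q).$$
Each summand in (D.6) is thus at most $f_{A'}(x_s)$, and (D.5) concludes. ∎

#### D.2.3 Conclusion

Work on the event of Lemma 16. Since $V_t$ contains a unit vector, $Q_{t,\gamma}$ lies in a slab of width $2\gamma$ and has volume at most $C_d\gamma$. For $\gamma=2^{-J}\le\sigma/T$, it follows that
$$\Phi_t(\gamma)\le\Phi_t(2\gamma)\le C_d\Lambda\le N.$$
So $\Phi_t(\gamma_t)\le N$ in every round.

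The sequence $\gamma_t$ is nonincreasing. It divides the rounds into at most $J+1\le C\Lambda$ intervals, and Lemma 15 applies to each.

Consider an interval with scale $\gamma$ and first round $t_0$. If $\gamma=1$, then $Q_{t_0,\gamma}=B$. If $\gamma<1$, then $\Phi_{t_0}(2\gamma)>N$ by the choice of $\gamma_{t_0}$. Taking $N\ge2A_d(T/\sigma)^{1/3}\Lambda$, Lemma 16 yields
$$\operatorname{vol}(Q_{t_0,\gamma})\ge(\sigma/T)^{2/3}.$$
In both cases, Lemma 15 bounds the number of mistakes in the interval by $C_d(T/\sigma)^{1/3}\Lambda$. Summing over the intervals proves Theorem 9. ∎
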